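\documentclass{amsart}
\usepackage{amssymb,amsmath,enumerate,hyperref}

\newcommand\bR{\mathbb{R}}
\newcommand\bP{\mathbb{P}}
\newcommand\bE{\mathbb{E}}
\newcommand\cG{\mathcal{G}}
\newcommand\Rd{{\rm d}}
\newcommand\sd{\mathsf{d}}
\newcommand\sL{\mathsf{L}}
\newcommand\wtd{\widetilde}
\newcommand\idc[1]{\mathbf{1}_{\{#1\}}}
\newcommand\eT{^{\mathsf T}}
\newcommand\eps{\varepsilon}

\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The MLE for neurons with reset]{Global minimax optimality and a Berry--Esseen bound for the MLE of the jump rate in mean field systems of neurons with reset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A network of $N$ spiking neurons in mean-field interaction is observed on a fixed time interval, in order to estimate a multidimensional parameter of the spiking rate. Duarte, Loukianova and Velleret proved that the maximum likelihood estimator (MLE) is globally asymptotically minimax when neurons are not reset at their spikes. They conjectured that the Wasserstein estimate behind their proof fails with reset. We show that this estimate holds for every Lipschitz reset. For every such reset we also prove a Gaussian deviation inequality, convergence of moments and global minimax optimality of the MLE. These statistical results need no moment of the initial law, and the tail condition on the synaptic weights that gives convergence of moments is sharp. Finally, for smooth rates and weights with six moments, the law of the normalized MLE is within $C/\sqrt N$ of the Gaussian law on all convex sets, and this order is optimal.

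\textbf{AMS Classification 2020:} 62F12, 62C20, 60F05 (primary); 60G55, 60K35 (secondary)
\end{abstract}

\maketitle

\section{Introduction}

Large homogeneous populations of neurons are often described by point processes in mean-field interaction \cite{DGLP,FL16}. Each neuron fires at a rate $f$ that depends on its membrane potential. A spike shifts the potentials of the other $N-1$ neurons by $U/N$, where $U$ is a random weight, and moves the potential of the firing neuron from $x$ to $x+\varphi(x)$. The choice $\varphi(x)=-x$ gives the usual reset to the resting value. Propagation of chaos for such systems is studied in \cite{FL16,ADF,Er22}.

We are interested in estimating $f=f_\theta$ from one observation of the network on $[0,t]$, with $t$ fixed and $N$ large. For interacting diffusions, the likelihood theory in this regime is due to Della Maestra and Hoffmann \cite{dMH23}; see \cite{NPK} for several species. For neurons, nonparametric estimation is treated in \cite{HKL} in long time, and in \cite{DLLL} for large $N$ without reset.

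The work closest to ours is that of Duarte, Loukianova and Velleret \cite{DLV}. They prove local asymptotic normality (LAN), asymptotic normality of the MLE, and its optimality for bounded losses on neighbourhoods of size $N^{-1/2}$. Their strongest result, \cite[Theorem 2.9]{DLV}, follows Ibragimov and Has'minskii \cite{IH} and gives minimax optimality on fixed parameter sets for polynomial losses. It requires $\varphi\equiv0$, and all moments of the initial law and of the weights. The first restriction comes from a bound of order $N^{-r/2}$ on the $r$-th moment of the Wasserstein distance between the empirical measure and its limit. It is conjectured in \cite{DLV} that this bound is false when $\varphi\not\equiv0$.

This paper has three results, valid for every Lipschitz $\varphi$, bounded or not.
\begin{enumerate}[(1)]
\item The Wasserstein bound holds, which disproves the conjecture.
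\item The MLE is globally asymptotically minimax, whatever the initial law. For losses of growth $|x|^q$ the only condition needed on the integrable weight $U$ is $\bP(|U|>x)=o(x^{-1-q/2})$. This condition is sharp for the convergence of $q$-th moments.
\item For smooth rates and $\bE U^6<\infty$, the MLE satisfies a Berry--Esseen bound of the optimal order $N^{-1/2}$ over convex sets, also when the Fisher information is estimated. We know of no earlier rate for this normal approximation, even for $\varphi\equiv0$.
\end{enumerate}

The difficulty caused by resets is that one mismatched spike separates a neuron from its mean-field copy by a distance of order one. Higher moments of individual coupling errors are then of no help. Chevallier \cite{Ch17} met the same obstacle for age-dependent Hawkes processes, and overcame it by bounding the probability that $k$ given particles are all decoupled. Here we average truncated errors over the network before taking any moment.

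For (3) we insert one spike in the network and follow its effect. This use of the Poisson embedding in Stein's method comes from work on Hawkes processes in long time \cite{HHKR,CMR}. It leads to an approximate Stein coupling in the sense of \cite{CR}. Bounds on convex sets without logarithmic loss are known for bounded Stein couplings \cite{FR15}, and for Poisson functionals with controlled second order differences \cite{SY19}. Our coupling is unbounded, so we prove the variant that we need.

Section~\ref{sec:results} presents the model and the results, and Section~\ref{sec:examples} illustrates their scope and sharpness. Section~\ref{sec:aux} contains the probabilistic estimates, including the Wasserstein bound. Uniform LAN is proved in Section~\ref{sec:lan}, and the MLE is studied in Section~\ref{sec:mle}. Appendix~\ref{app} proves the normal approximation lemma.

\section{Model, assumptions and main results}\label{sec:results}

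\subsection{Finite system}

Let $\nu$ be a probability measure on $\bR$. Let $(\pi^j)_{j\ge1}$ be independent Poisson measures on $\bR_+\times\bR_+\times\bR$ with intensity $\Rd s\,\Rd z\,\nu(\Rd u)$. For $i\le N$ the potentials solve
\begin{multline}\label{eq:finite}
\Rd X^i_s=b(X^i_s)\,\Rd s+\frac1N\sum_{j\ne i}\iint u\,\idc{z\le f_\theta(X^j_{s-})}\pi^j(\Rd s,\Rd z,\Rd u)\\
+\iint\varphi(X^i_{s-})\idc{z\le f_\theta(X^i_{s-})}\pi^i(\Rd s,\Rd z,\Rd u).
\end{multline}
An atom $(s,z,u)$ of $\pi^j$ with $z\le f_\theta(X^j_{s-})$ is a \emph{spike} of neuron $j$ with \emph{weight} $u$. We put $\mu^N_s=N^{-1}\sum_i\delta_{X^i_s}$.

\begin{ass}\label{a1}
$\Theta\subset\bR^d$ is compact, and its interior $\mathring\Theta$ is not empty.
\end{ass}

\begin{ass}\label{a2}
The functions $b$ and $\varphi$ are Lipschitz, and $\int|u|\,\nu(\Rd u)<\infty$. The $X^i_0$ are i.i.d.\ with an arbitrary law $\mu_0$, independent of $(\pi^j)$.
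\end{ass}

\begin{ass}\label{a3}
Uniformly in $\theta\in\Theta$, the function $f_\theta$ is Lipschitz, bounded above by $B_0$ and bounded away from $0$. Its gradient $\dot f_\theta$ in $\theta$ is uniformly bounded, and
\[
\|f_\vartheta-f_\theta-(\vartheta-\theta)\eT\dot f_\theta\|_\infty\le C|\vartheta-\theta|^2,\qquad\theta,\vartheta\in\Theta .
\]
\end{ass}

Only the finitely many atoms in $[0,t]\times[0,B_0]\times\bR$ matter, so \eqref{eq:finite} is solved path by path. From now on each $\pi^j$ is restricted to this set.

\subsection{Limit system}

With $m=\int u\,\nu(\Rd u)$, the mean-field copies solve $\bar X^i_0=X^i_0$ and
\begin{equation}\label{eq:limit}
\Rd\bar X^i_s=b(\bar X^i_s)\,\Rd s+m\,\bar\mu^\theta_s[f_\theta]\,\Rd s+\iint\varphi(\bar X^i_{s-})\idc{z\le f_\theta(\bar X^i_{s-})}\pi^i(\Rd s,\Rd z,\Rd u),
\end{equation}
where $\bar\mu^\theta_s$ is the law of $\bar X^i_s$. Well-posedness under our assumptions is part of Lemma~\ref{lem:cont}. The two occupation measures are
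\[
\Xi^N=\int_0^t\mu^N_s\,\Rd s,\qquad\Xi^\theta=\int_0^t\bar\mu^\theta_s\,\Rd s .
\]

\subsection{Main results}

We observe the potentials on $[0,t]$ and the spike times of each neuron. Probability and expectation under $\theta$ are denoted by $\bP^\theta_N$ and $\bE^\theta_N$. Let $J^N$ be the sum of the masses $\delta_{X^j_{s-}}$ over all neurons $j$ and all their spike times $s\le t$. Then $\log(\Rd\bP^\vartheta_N/\Rd\bP^\theta_N)=\ell^N(\vartheta)-\ell^N(\theta)$, where
\[
\ell^N(\vartheta)=J^N[\log f_\vartheta]-N\,\Xi^N[f_\vartheta];
\]
see \cite[(5)]{DLV}. The formula is unchanged if the weights are observed too. The MLE $\hat\theta^N$ is any measurable maximizer of $\ell^N$ on $\Theta$. Set $g_\theta=\dot f_\theta/f_\theta$ and $\wtd J^N=J^N-Nf_\theta\,\Xi^N$, and define
\[
\Delta^{N,\theta}=N^{-1/2}\wtd J^N[g_\theta],\qquad I^{N,\theta}=\Xi^N[f_\theta\,g_\theta g_\theta\eT],\qquad I^\theta=\Xi^\theta[f_\theta\,g_\theta g_\theta\eT].
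\]

\begin{ass}\label{a4}
For every $\theta\in\Theta$, the matrix $I^\theta$ is positive definite, and $\Xi^\theta[|f_\vartheta-f_\theta|]>0$ for all $\vartheta\in\Theta\setminus\{\theta\}$.
\end{ass}

Assumptions \ref{a1}--\ref{a4} are implied by Assumptions 1--7 of \cite{DLV}. Our first result settles the conjecture made there.

\begin{theorem}\label{th:W1}
Suppose that Assumptions \ref{a1}--\ref{a3} hold, and that $\mu_0$ and $\nu$ have moments of all orders. For every $r\ge2$ there is $C$ such that, for all $N$,
\[
\sup_{\theta\in\Theta}\ \sup_{s\le t}\ \bE^\theta_N\big[\mathcal W_1(\mu^N_s,\bar\mu^\theta_s)^r\big]\le CN^{-r/2}.
\]
\end{theorem}

The statistical results need much less integrability. For $q\ge0$, consider the condition
\begin{equation}\label{eq:Tq}
\bar\nu(x):=\nu(\{|u|>x\})=o(x^{-1-q/2})\quad\text{as }x\to\infty.\tag{$T_q$}
\end{equation}
Assumption~\ref{a2} implies $(T_0)$, and a second moment implies $(T_2)$. A continuous function $w:\bR^d\to\bR$ is \emph{admissible} in either of two cases:
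\begin{itemize}
\item $|w(x)|\le C(1+|x|^q)$ for some $q$ such that \eqref{eq:Tq} holds;
\item $\log(1+|w(x)|)=o(|x|^2)$, and $\nu$ has an exponential moment.
\end{itemize}
A \emph{loss} is an even function $w\ge0$ whose sublevel sets $\{w\le a\}$, $a<\sup w$, are convex and bounded. A compact set $K$ is \emph{regular} if $K\subset\mathring\Theta$, or if $K=\Theta$ and $\Theta$ is convex. Throughout, $\xi$ is a standard Gaussian vector of $\bR^d$, independent of everything else. We write
\begin{gather*}
W^{N,\theta}=\sqrt N\,(I^\theta)^{1/2}(\hat\theta^N-\theta),\\
\mathcal R^N_w(\tilde\theta;\Theta_0)=\sup_{\theta\in\Theta_0}\bE^\theta_N\big[w\big(\sqrt N(I^\theta)^{1/2}(\tilde\theta-\theta)\big)\big].
\end{gather*}

\begin{theorem}\label{th:main}
Suppose that Assumptions \ref{a1}--\ref{a4} hold, and let $K$ be regular.
\begin{enumerate}[(i)]
\item \textbf{Uniform LAN.} Let $\theta_N\in K$, and let $(h_N)$ be bounded with $\theta_N+h_N/\sqrt N\in\Theta$. Under $\bP^{\theta_N}_N$, the vector $(I^{\theta_N})^{-1/2}\Delta^{N,\theta_N}$ converges in law to $\xi$, and
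\[
\ell^N\big(\theta_N+h_N/\sqrt N\big)-\ell^N(\theta_N)=h_N\eT\Delta^{N,\theta_N}-\tfrac12h_N\eT I^{\theta_N}h_N+o_{\bP}(1).
\]
\item \textbf{Deviations.} There are $c,C>0$ and a sequence $\rho_N$ such that
\[
\sup_{\theta\in K}\bP^\theta_N\big(|W^{N,\theta}|>x\big)\le Ce^{-cx^2}+\rho_N\qquad\text{for all }x>0,\ N\ge1 .
\]
Under \eqref{eq:Tq}, $\rho_N=o(N^{-q/2})$. If $\nu$ has an exponential moment, one can take $\rho_N=0$.
\item \textbf{Convergence of moments.} If $K\subset\mathring\Theta$ and $w$ is admissible, then $\bE^\theta_N[w(W^{N,\theta})]\to\bE[w(\xi)]$ uniformly in $\theta\in K$. Moreover, for $\theta^*\in\mathring\Theta$,
\[
\lim_{\eta\to0}\limsup_{N\to\infty}\sup_{|\theta-\theta^*|\le\eta}\bE^\theta_N\big[w\big(\sqrt N(I^{\theta^*})^{1/2}(\hat\theta^N-\theta)\big)\big]=\bE[w(\xi)].
\]
\item \textbf{Global asymptotic minimax optimality.} Let $w$ be an admissible loss, and let $\Theta_0\ne\emptyset$ be open with closure in $\mathring\Theta$. Then
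\[
\lim_{N\to\infty}\mathcal R^N_w(\hat\theta^N;\Theta_0)=\lim_{N\to\infty}\inf_{\tilde\theta}\mathcal R^N_w(\tilde\theta;\Theta_0)=\bE[w(\xi)],
\]
where the infimum runs over all estimators. If $\Theta$ is convex and $w$ is radial, this holds for every non-empty open $\Theta_0\subset\mathring\Theta$.
\end{enumerate}
\end{theorem}

Over our class of models, \eqref{eq:Tq} is also necessary for the convergence of $q$-th moments.

\begin{proposition}\label{prop:sharp}
Let $q>0$, and let $\nu$ have a first moment and violate \eqref{eq:Tq}. There are a model with weight law $\nu$ satisfying Assumptions \ref{a1}--\ref{a4} and a point $\theta\in\mathring\Theta$ such that $\bE^\theta_N|W^{N,\theta}|^q$ does not converge to $\bE|\xi|^q$.
\end{proposition}

For the speed of the normal approximation we add one assumption.

\begin{ass}\label{a5}
$\int u^6\,\nu(\Rd u)<\infty$. On $\mathring\Theta\times\bR$, $f_\theta(x)$ is twice differentiable in $\theta$, and $\dot f$ and $\ddot f$ are bounded and Lipschitz in $(\theta,x)$.
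\end{ass}

\begin{theorem}\label{th:BE}
Suppose that Assumptions \ref{a1}--\ref{a5} hold, and let $K\subset\mathring\Theta$ be compact. There is $C$ such that, for all $N\ge1$, all $\theta\in K$ and all convex Borel sets $A\subset\bR^d$,
\[
\big|\bP^\theta_N(W^{N,\theta}\in A)-\bP(\xi\in A)\big|\le\frac C{\sqrt N}.
\]
The same bound holds for $\hat W^{N,\theta}=\sqrt N\,\hat I^{1/2}(\hat\theta^N-\theta)$, where $\hat I=I^{N,\hat\theta^N}$.
\end{theorem}

\begin{remark}
In particular, the Wald confidence ellipsoids built from $\hat I$ have coverage error $O(N^{-1/2})$, uniformly on $K$. Integrating over sublevel sets gives the same rate for the risk of the MLE under any bounded loss. We do not claim that six moments are necessary.
\end{remark}

\section{Illustration and sharpness}\label{sec:examples}

\subsection{Sigmoid rate with reset}

The reference simulations of \cite{DLV} use $b(x)=-\alpha x$, $\varphi(x)=-x$, uniform laws $\nu$ and $\mu_0$ on positive intervals, and
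\[
f_\theta(x)=\theta_0/(1+e^{-\theta_2(x-\theta_1)}).
\]
Let $\Theta$ be a compact box on which $\theta_0,\theta_2>0$. The potentials stay nonnegative, so we may replace $f_\theta(x)$ by $f_\theta(x\vee0)$. Assumptions \ref{a1}--\ref{a3} and \ref{a5} then hold.

The neurons that have not yet fired give $\Xi^\theta$ a nonzero atomless part on $(0,\infty)$. The functions $f_\vartheta-f_\theta$ for $\vartheta\ne\theta$, and $v\eT\dot f_\theta$ for $v\ne0$, are analytic there and not identically zero. They have at most countably many zeros, which gives Assumption~\ref{a4}. All three theorems therefore apply to this model, with $\rho_N=0$.

\subsection{The order in Theorem~\ref{th:BE}}

Take $f_\theta\equiv\theta\in[1,2]$, with any $b$, $\varphi$ and $\nu$ as above. The MLE is the projection on $[1,2]$ of $J^N[1]/(Nt)$, and $J^N[1]$ is Poisson with mean $Nt\theta$. For $\theta\in(1,2)$, the law of $W^{N,\theta}$ has an atom of mass at least $cN^{-1/2}$. Since points are convex sets, the order $N^{-1/2}$ cannot be improved.

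\subsection{Heavy-tailed weights}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take $t=1$, $\Theta=[0,1]$, $\mu_0=\delta_0$, $\varphi\equiv0$, $b\equiv1-m$ and $f_\theta=1+\theta\chi$. Here $\chi:\bR\to[0,1]$ is smooth and positive exactly on $(1/2,1)$. The limit potential has velocity $1+m\theta\chi(\bar X_s)$, so it spends positive time in $(1/2,1)$. Thus Assumptions \ref{a1}--\ref{a4} hold.

Under $\bP^0_N$ the spike trains are independent Poisson processes. Call a spike large if $|u|>3N$, and let $C^j_s$ be the sum of the weights of the other spikes of neuron $j$ up to time $s$. Let $\mathcal B_N$ be the event on which:
\begin{itemize}
\item there is exactly one large spike, and it occurs before time $1/4$;
\item the neuron $j_0$ that emits it has no other spike;
\item $\max_i\sup_{s\le1}|N^{-1}\sum_{j\ne i}C^j_s-ms|\le1/8$.
\end{itemize}
The last condition has probability tending to one, by the law of large numbers. The large spikes are independent of the others, and $N\bar\nu(3N)\to0$. Hence $\bP^0_N(\mathcal B_N)\ge cN\bar\nu(3N)$ for large $N$.

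On $\mathcal B_N$ all potentials are at most $3/8$ before the large spike, and $|X^i_s|>1$ afterwards for $i\ne j_0$. On this event, therefore,
\[
\ell^N(\theta)-\ell^N(0)=-\theta\int_0^1\chi(X^{j_0}_s)\,\Rd s\ge-1 .
\]
Every real number is at distance at least $1/4$ from $1/4$ or from $3/4$, so
\[
\sum_{\theta\in\{1/4,\,3/4\}}\bP^\theta_N\big(|\hat\theta^N-\theta|\ge1/4\big)\ge e^{-1}\bP^0_N(\mathcal B_N)\ge cN\bar\nu(3N).
\]
As $\bar\nu$ is monotone and \eqref{eq:Tq} fails, the right side is not $o(N^{-q/2})$. For one of the two values of $\theta$, the variables $|W^{N,\theta}|^q$ are thus not uniformly integrable. They converge in law to $|\xi|^q$, by Theorem~\ref{th:main}(iii) for bounded $w$. Their means cannot then converge to $\bE|\xi|^q$.
\end{proof}

\section{Auxiliary results}\label{sec:aux}

Constants $c,C>0$ may depend on the model, on $K$ and on the order of a moment, but never on $N$ or $\theta$. We write $\bP$, $\bE$ and $\|\cdot\|_r$ under the true parameter $\theta$. We also set $Z^*=\sup_{s\le t}|Z_s|$, $\sd(x,y)=|x-y|\wedge1$ and $\|\psi\|_{BL}=\|\psi\|_\infty+\|\psi\|_{Lip}$. Note that $|\psi(x)-\psi(y)|\le2\|\psi\|_{BL}\,\sd(x,y)$. With $L=2+\|\varphi\|_{Lip}+|\varphi(0)|$, the map $x\mapsto x+\varphi(x)$ is $L$-Lipschitz and multiplies $1+|x|$ by at most $L$.

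\subsection{Martingale inequalities}

Let $\wtd\pi^i$ be the compensated measures, and let $M_s=N^{-1}\sum_i\int_0^sH^i\,\Rd\wtd\pi^i$ with predictable integrands $H^i$. Suppose that the jumps of $M$ are bounded by $\kappa$ and that $\langle M\rangle_t\le\sigma^2$. Bennett's inequality for martingales \cite[Appendix B]{SW} gives
\begin{equation}\label{eq:bennett}
\bP(M^*\ge x)\le2\min\Big\{\exp\Big(-\frac{x^2}{2(\sigma^2+\kappa x)}\Big),\ \Big(\frac{e\sigma^2}{\kappa x}\Big)^{x/\kappa}\Big\}.
\end{equation}
In general $[M]_t\le N^{-2}\sum_i(\int|H^i|\,\Rd\pi^i)^2$. The Burkholder--Davis--Gundy and Minkowski inequalities then give, for $r\ge2$,
\begin{equation}\label{eq:bdg}
\|M^*\|_r\le CN^{-1/2}\max_i\Big\|\int|H^i|\,\Rd\pi^i\Big\|_r .
\end{equation}
Let $M^\nu$ be the martingale with $H^i=u\,\idc{z\le f_\theta(X^i_{s-})}$, and put
\[
\rho_N(\eta)=\sup_{\theta\in\Theta}\bP^\theta_N\big((M^\nu)^*>\eta\big).
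\]

\begin{lemma}\label{lem:rho}
Fix $\eta>0$. Under \eqref{eq:Tq}, $\rho_N(\eta)=o(N^{-q/2})$. If $\nu$ has an exponential moment, $\rho_N(\eta)\le2e^{-cN}$.
\end{lemma}

\begin{proof}
Splitting at $|u|=R$ gives $\bE(M^\nu)^*\le CRN^{-1/2}+C\int_{|u|>R}|u|\,\nu(\Rd u)$. This settles $q=0$.

For $q>0$ we truncate as in the Fuk--Nagaev inequality. Put $a=1\wedge(q/4)$, so that $\int|u|^{1+a}\,\Rd\nu<\infty$. Choose $\kappa\in(0,1]$ with $a\eta/(2\kappa)>q/2$. An atom with $|u|>\kappa N$ occurs with probability at most $CN\bar\nu(\kappa N)=o(N^{-q/2})$. The compensator of these atoms contributes at most $C\int_{|u|>\kappa N}|u|\,\Rd\nu$, which is less than $\eta/2$ for large $N$. The rest of $M^\nu$ has jumps bounded by $\kappa$ and bracket at most $CN^{-a}$. By \eqref{eq:bennett}, its supremum exceeds $\eta/2$ with probability $O(N^{-a\eta/(2\kappa)})$.

For the last claim, note that for small $|\lambda|$ the process
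\[
\exp\Big(\lambda NM^\nu_s-NsB_0\int(e^{\lambda u}-1-\lambda u)\,\nu(\Rd u)\Big)
\]
is a supermartingale. Hence $\rho_N(\eta)\le2\exp(-N(\lambda\eta-C\lambda^2))$ for small $\lambda>0$.
\end{proof}

A family $\mathcal H$ of Borel functions has \emph{size} $A$ if its members are bounded by $A$ and, for each $\eta\in(0,1]$, it contains an $\eta$-net for $\|\cdot\|_\infty$ with at most $A\eta^{-A}$ elements.

\begin{lemma}\label{lem:chain}
If $\mathcal H$ has size $A$, then, with $c$ and $C$ depending only on $A$, $t$ and $B_0$,
\[
\bP\Big(\sup_{\psi\in\mathcal H}|\wtd J^N[\psi]|>x\sqrt N\Big)\le C\exp\big(-c\,(x^2\wedge x\sqrt N)\big),\qquad x>0 .
\]
\end{lemma}

\begin{proof}
Let $\psi_k$ be a point closest to $\psi$ in the $2^{-k}$-net, and let $\psi_{-1}=0$. Since $\wtd J^N$ is a finite signed measure, $\wtd J^N[\psi]=\sum_{k\ge0}\wtd J^N[\psi_k-\psi_{k-1}]$. At level $k$ there are at most $C^{k+1}$ increments, each of norm at most $C2^{-k}$. Put $y=x^2\wedge x\sqrt N$. By \eqref{eq:bennett}, the integral of a given increment exceeds $(k+1)2^{-k-2}x\sqrt N$ in modulus with probability at most $2e^{-c(k+1)y}$. These thresholds sum to $x\sqrt N$. A union bound proves the claim for large $y$, and for bounded $y$ it is trivial.
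\end{proof}

\subsection{Continuity}

\begin{lemma}\label{lem:cont}
Under Assumptions \ref{a1}--\ref{a3}, equation \eqref{eq:limit} has a unique solution, and $\theta\mapsto\Xi^\theta$ is weakly continuous.
\end{lemma}

\begin{proof}
For measurable $a:[0,t]\to[0,B_0]$, let $Z^{a,\theta}$ solve \eqref{eq:limit} with $a_s$ in place of $\bar\mu^\theta_s[f_\theta]$. Consider $\sd_s=\sd(Z^{a,\theta}_s,Z^{a',\vartheta}_s)$, with the same noise and initial value. Between atoms it grows at rate at most $C\sd_s+|m||a_s-a'_s|$. An atom accepted by both processes multiplies it by at most $L$. Atoms accepted by only one process add at most $1$, and occur at rate at most $C(\sd_s+|\theta-\vartheta|)$. By Gr\"onwall's lemma,
\[
\bE\,\sd_s\le C\int_0^s|a_v-a'_v|\,\Rd v+C|\theta-\vartheta| .
\]
Picard iteration gives a unique fixed point of $a\mapsto(\bE f_\theta(Z^{a,\theta}_s))_{s\le t}$. For the fixed points, $|a_v-a'_v|\le C\,\bE\,\sd_v+C|\theta-\vartheta|$. A second use of Gr\"onwall's lemma gives $\bE\,\sd_s\le C|\theta-\vartheta|$.
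\end{proof}

\subsection{Concentration in the presence of resets}

We use the same Poisson measures in \eqref{eq:finite} and \eqref{eq:limit}, and put $\bar\mu^N_s=N^{-1}\sum_i\delta_{\bar X^i_s}$. We separate the error in the common input from the individual errors by setting
\[
e_s=M^\nu_s+m\int_0^s(\mu^N_v-\bar\mu^\theta_v)[f_\theta]\,\Rd v,\qquad Y^i=X^i-\bar X^i-e,\qquad y^i=|Y^i|\wedge1 .
\]
Then $\sd(X^i,\bar X^i)\le y^i+|e|$. Let $n_i(s)$ be the number of atoms of $\pi^i$ up to time $s$. Define
\[
\Gamma^i_s=\gamma_i\,l^{\,n_i(s)},\qquad\bar\Gamma=\frac1N\sum_i\Gamma^i_t,\qquad\mathcal Y_s=\frac1N\sum_i\Gamma^i_s\,y^i_s .
\]
We need two choices: the \emph{plain} one, $(\gamma_i,l)=(1,1)$, and the \emph{weighted} one, $(\gamma_i,l)=(1+|X^i_0|,L)$.

\begin{lemma}\label{lem:gron}
For both choices there is a martingale $M=N^{-1}\sum_i\int H^i\,\Rd\wtd\pi^i$ with $|H^i|\le2l\,\Gamma^i_{s-}$ such that, almost surely,
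\begin{equation}\label{eq:gron}
\mathcal Y_s\le C\int_0^s\big(\mathcal Y_v+\bar\Gamma\,(|e_v|+N^{-1})\big)\,\Rd v+M_s,\qquad s\le t .
\end{equation}
\end{lemma}

\begin{proof}
The spikes of the other neurons cancel in $Y^i$. Between the atoms of $\pi^i$, this process has derivative $b(X^i)-b(\bar X^i)$. There $y^i$ grows at rate at most $C(y^i+|e|)$. At an atom $(s,z,u)$ of $\pi^i$, it increases by at most
\[
\beta^i=1\wedge\Big|\big(\varphi(X^i_{s-})-u/N\big)\idc{z\le f_\theta(X^i_{s-})}-\varphi(\bar X^i_{s-})\idc{z\le f_\theta(\bar X^i_{s-})}\Big| .
\]
Where both indicators equal one, $\beta^i\le C\,\sd(X^i_{s-},\bar X^i_{s-})+|u|/N$. The indicators differ on a set of $z$ of length at most $C\,\sd(X^i_{s-},\bar X^i_{s-})$. Hence
\[
\iint\beta^i\,\Rd z\,\nu(\Rd u)\le C\big(y^i_{s-}+|e_{s-}|+N^{-1}\big).
\]
The jump of $\Gamma^iy^i$ at the atom is at most $H^i:=\Gamma^i_{s-}((l-1)y^i_{s-}+l\beta^i)$. It remains to compensate $\int H^i\,\Rd\pi^i$ and to average over $i$.
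\end{proof}

\begin{proposition}\label{prop:conc}
Suppose that Assumptions \ref{a1}--\ref{a3} hold.
\begin{enumerate}[(a)]
\item Let $\mathcal H$ be a family of bounded uniformly continuous functions, totally bounded for $\|\cdot\|_\infty$. For each $\eta>0$ there are $\eta',c,C>0$ such that
\[
\bP\Big(\sup_{\psi\in\mathcal H}|(\Xi^N-\Xi^\theta)[\psi]|>\eta\Big)\le Ce^{-cN}+\rho_N(\eta').
\]
\item If $\nu$ has a moment of order $r\ge2$ and $\|\psi\|_{BL}\le1$, then
\[
\|e^*\|_r+\|(\Xi^N-\Xi^\theta)[\psi]\|_r\le CN^{-1/2}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Use the plain choice, and let $\zeta[\psi]=\int_0^t|(\bar\mu^N_s-\bar\mu^\theta_s)[\psi]|\,\Rd s$. By the definition of $e$,
\[
|e_s|\le(M^\nu)^*+C\zeta[f_\theta]+C\int_0^s(\mathcal Y_v+|e_v|)\,\Rd v .
\]
Add \eqref{eq:gron} and apply Gr\"onwall's lemma path by path. This bounds $\mathcal Y^*+e^*$, and gives for $\|\psi\|_{BL}\le1$
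\begin{equation}\label{eq:path}
e^*+|(\Xi^N-\Xi^\theta)[\psi]|\le C\big(N^{-1}+M^*+(M^\nu)^*+\zeta[f_\theta]+\zeta[\psi]\big).
\end{equation}
The $\bar X^i$ are i.i.d., so Hoeffding's and Jensen's inequalities give $\bE\exp(cN\zeta[\psi]^2)\le2$, and likewise for $f_\theta$. Now (b) follows from \eqref{eq:bdg}.

For (a), bounded uniformly continuous functions are uniform limits of bounded Lipschitz functions. Both measures have mass $t$, so we may replace $\mathcal H$ by finitely many bounded Lipschitz functions and $\eta$ by $\eta/2$. We conclude with \eqref{eq:path}, applying \eqref{eq:bennett} to $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:W1}]
Use the weighted choice, and let $S=N^{-1}\sum_j\int|u|\,\Rd\pi^j$. Following the paths from atom to atom gives $1+|X^i_s|+|\bar X^i_s|\le C(1+S)\Gamma^i_s$. Since $|x-y|\le(1+|x|+|y|)\,\sd(x,y)$,
\[
\mathcal W_1(\mu^N_s,\bar\mu^N_s)\le\frac1N\sum_i|X^i_s-\bar X^i_s|\le C(1+S)(\mathcal Y^*+\bar\Gamma e^*).
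\]
By \eqref{eq:gron} and Gr\"onwall's lemma, $\mathcal Y^*\le C(\bar\Gamma(e^*+N^{-1})+M^*)$. The variables $S$, $\bar\Gamma$ and $n_i(t)\Gamma^i_t$ are bounded in every $L^p$, uniformly in $N$. By \eqref{eq:bdg} and Proposition~\ref{prop:conc}(b), $M^*$ and $e^*$ are $O(N^{-1/2})$ in every $L^p$. H\"older's inequality yields $\|\mathcal W_1(\mu^N_s,\bar\mu^N_s)\|_r\le CN^{-1/2}$.

Let $F_N$ and $F$ be the distribution functions of $\bar\mu^N_s$ and $\bar\mu^\theta_s$. The Minkowski and Marcinkiewicz--Zygmund inequalities give
\[
\|\mathcal W_1(\bar\mu^N_s,\bar\mu^\theta_s)\|_r\le\int\|F_N(x)-F(x)\|_r\,\Rd x\le\frac C{\sqrt N}\int\big(F(1-F)\big)^{1/r}(x)\,\Rd x .
\]
The last integral is bounded uniformly in $s$ and $\theta$, because $\bE|\bar X^1_s|^{2r}\le C$.
\end{proof}

\subsection{The likelihood}

With $\mathrm k(y)=y-1-\log y$, we have
\begin{equation}\label{eq:llh}
\ell^N(\vartheta)-\ell^N(\theta)=\wtd J^N\big[\log(f_\vartheta/f_\theta)\big]-N\,\Xi^N\big[f_\theta\,\mathrm k(f_\vartheta/f_\theta)\big].
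\end{equation}
For $\theta\in K$ and $\vartheta\in\Theta\setminus\{\theta\}$, put $\lambda_{\theta,\vartheta}=\log(f_\vartheta/f_\theta)/|\vartheta-\theta|$. Each of these functions is Lipschitz.

\begin{lemma}\label{lem:reg}
Suppose that Assumptions \ref{a1}--\ref{a4} hold, and let $K$ be regular.
\begin{enumerate}[(a)]
\item For $\theta\in K$ and $\vartheta\in\Theta$, $\|g_\vartheta-g_\theta\|_\infty\le C|\vartheta-\theta|$, and $g_\theta$ is uniformly continuous. The map $\theta\mapsto I^\theta$ is continuous on $K$.
\item The family $\{\lambda_{\theta,\vartheta}\}$ has finite size, and $\Xi^\theta[\lambda_{\theta,\vartheta}^2]\ge2c_0$ for some $c_0>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $r=|\vartheta-\theta|$. By regularity, $\Theta\cap B(\theta,r)$ contains a ball of radius $cr$. On this ball the first order expansions of $f_\cdot(x)$ at $\theta$ and at $\vartheta$ differ by at most $Cr^2$, by Assumption~\ref{a3}. Their slopes thus differ by at most $Cr$, which gives the first claim.

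For $\theta\in\mathring\Theta$, the function $\dot f_\theta$ is a uniform limit of difference quotients, each of which is Lipschitz in $x$. So $g_\theta$ is uniformly continuous. The first claim extends this to the boundary of a convex $\Theta$. Continuity of $I^\theta$ now follows from Lemma~\ref{lem:cont}.

(b) The family is uniformly bounded. On $\{|\vartheta-\theta|\ge\eta\}$, the map $(\theta,\vartheta)\mapsto\lambda_{\theta,\vartheta}$ is $C/\eta$-Lipschitz for $\|\cdot\|_\infty$. On the complement, $\lambda_{\theta,\vartheta}$ is within $C\eta$ of $v\eT g_\theta$, where $v=(\vartheta-\theta)/|\vartheta-\theta|$, and $(\theta,v)\mapsto v\eT g_\theta$ is Lipschitz. So $C\eta^{-4d}$ balls of radius $C\eta$ cover the family.

By (a) and Assumption~\ref{a4}, $\Xi^\theta[(v\eT g_\theta)^2]\ge v\eT I^\theta v/B_0\ge c$. This gives the lower bound when $|\vartheta-\theta|<\eta$ and $\eta$ is small. The remaining pairs form a compact set, on which $\Xi^\theta[\lambda^2_{\theta,\vartheta}]$ is continuous and positive.
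\end{proof}

\section{Proof of the uniform LAN property}\label{sec:lan}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
Passing to subsequences, we may assume that $\theta_N$ converges. Write $\theta=\theta_N$, $h=h_N$ and $\vartheta=\theta+h/\sqrt N$. Proposition~\ref{prop:conc}(a), with Lemmas \ref{lem:rho} and \ref{lem:reg}(a), gives
\begin{equation}\label{eq:IN}
I^{N,\theta}-I^\theta=o_{\bP}(1).
\end{equation}
The vector $\Delta^{N,\theta}$ is the terminal value of a martingale with jumps $O(N^{-1/2})$ and terminal bracket $I^{N,\theta}$. The martingale central limit theorem \cite[Chapter VIII]{JS} gives its convergence in law.

Uniformly on $\bR$,
\[
\log\frac{f_\vartheta}{f_\theta}=\frac{h\eT g_\theta}{\sqrt N}+O(N^{-1}),\qquad\mathrm k\Big(\frac{f_\vartheta}{f_\theta}\Big)=\frac{(h\eT g_\theta)^2}{2N}+O(N^{-3/2}).
\]
Insert this in \eqref{eq:llh}. The integral of the first remainder against $\wtd J^N$ is centred with variance $O(1/N)$. The second remainder contributes $O(N^{-1/2})$. Together with \eqref{eq:IN}, this proves the expansion.
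\end{proof}

\section{Maximum likelihood estimator}\label{sec:mle}

\subsection{Deviations}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
Let $\mathcal A_N$ be the event that $\Xi^N[\lambda^2_{\theta,\vartheta}]\ge c_0$ for all $\vartheta\ne\theta$. By Lemma~\ref{lem:reg}(b) and Proposition~\ref{prop:conc}(a),
\[
\bP(\mathcal A_N^c)\le Ce^{-cN}+\rho_N(\eta').
\]
On compact subsets of $(0,\infty)$ we have $\mathrm k(y)\ge c\log^2y$. On $\mathcal A_N$, formula \eqref{eq:llh} therefore gives
\[
0\le\ell^N(\hat\theta^N)-\ell^N(\theta)\le|\hat\theta^N-\theta|\,\sup_{\vartheta\ne\theta}|\wtd J^N[\lambda_{\theta,\vartheta}]|-cN|\hat\theta^N-\theta|^2 .
\]
So $|W^{N,\theta}|\le CN^{-1/2}\sup_\vartheta|\wtd J^N[\lambda_{\theta,\vartheta}]|$ on $\mathcal A_N$.

Since $\Theta$ is bounded, only $x\le C\sqrt N$ needs to be considered. In this range Lemma~\ref{lem:chain} gives the bound $Ce^{-cx^2}$, which also absorbs $Ce^{-cN}$. Take $\rho_N=\rho_N(\eta')$ and apply Lemma~\ref{lem:rho}. With an exponential moment, this term is absorbed in the same way.
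\end{proof}

\subsection{Limit distribution and minimax optimality}

\begin{proof}[Proof of Theorem~\ref{th:main}(iii) and (iv)]
Let $K$ be regular, and let $\theta=\theta_N$ be any sequence in $K$. For $\vartheta=\theta+h/\sqrt N\in\Theta$ we have $\dot\ell^N(\vartheta)=\wtd J^N[g_\vartheta]-N\,\Xi^N[g_\vartheta(f_\vartheta-f_\theta)]$. Hence
\[
N^{-1/2}\dot\ell^N(\vartheta)=\Delta^{N,\theta}-I^{N,\theta}h+N^{-1/2}\wtd J^N[g_\vartheta-g_\theta]+O\big(|h|^2N^{-1/2}\big).
\]
Fix $R$. For $|h|\le R$ and large $N$, the coordinates of $\sqrt N(g_\vartheta-g_\theta)$ form a family whose size is bounded in $N$. This follows from Lemma~\ref{lem:reg}(a), applied to a regular neighbourhood of $K$ in $\Theta$. By Lemma~\ref{lem:chain}, the third term is $O_{\bP}(N^{-1/2})$ uniformly in $|h|\le R$.

By (ii), $W=W^{N,\theta}$ is tight. Put $V=(I^\theta)^{-1/2}\Delta^{N,\theta}$. Using \eqref{eq:IN}, we get
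\begin{equation}\label{eq:score}
N^{-1/2}(I^\theta)^{-1/2}\dot\ell^N(\hat\theta^N)=V-W+o_{\bP}(1).
\end{equation}
If $K\subset\mathring\Theta$, the left side vanishes with probability tending to one. Then $W$ converges in law to $\xi$, by (i).

Since $|W|\le C\sqrt N$, integrating (ii) gives, for $R\ge1$,
\begin{equation}\label{eq:UI}
\bE\big[|W|^q\idc{|W|>R}\big]\le Ce^{-cR^2}+CN^{q/2}\rho_N .
\end{equation}
Thus $w(W)$ is uniformly integrable in the first case of admissibility. In the second case this follows from (ii) with $\rho_N=0$. As $(\theta_N)$ was arbitrary, the first claim of (iii) is proved. The same argument shows that the expectation in the second claim converges to $\bE[w((I^{\theta^*})^{1/2}(I^\theta)^{-1/2}\xi)]$, uniformly near $\theta^*$. This limit is continuous in $\theta$, which completes (iii).

The upper bound in (iv) follows from (iii) when $\overline{\Theta_0}\subset\mathring\Theta$. If $\Theta$ is convex, take $K=\Theta$. Maximality gives $(\hat\theta^N-\theta)\eT\dot\ell^N(\hat\theta^N)\ge0$. By \eqref{eq:score}, $|W|^2\le W\eT V+o_{\bP}(1)$, so $|W|\le|V|+o_{\bP}(1)$. A radial loss is nondecreasing in $|x|$. Uniform integrability then gives $\limsup_N\bE[w(W)]\le\bE[w(\xi)]$.

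For the lower bound, fix $\theta^*\in\Theta_0$ and $0\le a<\sup w$, and put $w_a=w\wedge a$. This function is even and has convex sublevel sets. Under LAN at $\theta^*$, the H\'ajek--Le Cam theorem \cite[Theorem 3.11.5]{vdVW} states that all estimators $\tilde\theta_N$ satisfy
\[
\sup_R\,\liminf_{N\to\infty}\sup_{\sqrt N|\theta-\theta^*|\le R}\bE^\theta_N\big[w_a\big(\sqrt N(I^{\theta^*})^{1/2}(\tilde\theta_N-\theta)\big)\big]\ge\bE[w_a(\xi)].
\]
The function $w_a$ is continuous, and constant outside a compact set. So $\sup_x|w_a(Tx)-w_a(x)|\to0$ as the matrix $T$ tends to the identity. We may therefore replace $I^{\theta^*}$ by $I^\theta$ in the display. Letting $a\uparrow\sup w$ ends the proof.
\end{proof}

\subsection{The Berry--Esseen bound}

We use the following criterion, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:stein}
Let $\delta\in(0,1]$ and $\varkappa\ge1$. Let $W,W',V,G,D$ be random vectors of $\bR^d$, with $W$ measurable for a $\sigma$-field $\cG$. Suppose that:
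\begin{enumerate}[(S1)]
\item $|G|\le\varkappa/\delta$, $\bE|V|\le\varkappa$, and $\bE[VF(W)]=\bE[G(F(W')-F(W))]$ for all bounded Lipschitz $F:\bR^d\to\bR$;
\item $\bE[|D|^3\mid\cG]\le\varkappa\delta^3$ almost surely;
\item $\bE\big|\bE[GD\eT\mid\cG]-\mathrm{Id}\big|\le\varkappa\delta$;
\item $\bE|W-V|\le\varkappa\delta$ and $\bE|W'-W-D|\le\varkappa\delta^2$.
\end{enumerate}
Then $|\bP(W\in A)-\bP(\xi\in A)|\le C(\varkappa,d)\,\delta$ for all convex Borel sets $A$.
\end{lemma}

From now on Assumptions \ref{a1}--\ref{a5} hold, $\theta\in K\subset\mathring\Theta$ and $\delta=N^{-1/2}$. We write $f,g,I$ for $f_\theta,g_\theta,I^\theta$, and $I^N$ for $I^{N,\theta}$. We drop the superscripts from $J^N$, $\wtd J^N$, $\Xi^N$, $\ell^N$, $\hat\theta^N$, $\Delta^{N,\theta}$ and $W^{N,\theta}$.

\subsubsection{Inserting one spike}

Let $\cG$ be generated by the initial values and by the times, labels and weights of the spikes of $X$. Take $\iota$ uniform on $\{1,\dots,N\}$, $\tau$ uniform on $[0,t]$ and $U$ of law $\nu$, independent of each other and of $X$.

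We define a second network $X'$. It equals $X$ before $\tau$. At time $\tau$ its neuron $\iota$ is forced to spike with weight $U$. After $\tau$ it has the same flow and the same reaction to spikes as in \eqref{eq:finite}, and its spikes are generated as follows.
\begin{itemize}
\item A spike of neuron $j$ of $X$ at time $s$ is \emph{shared} by $X'$, with the same weight, with probability $1\wedge\big(f(X'^j_{s-})/f(X^j_{s-})\big)$. Otherwise it is \emph{lost}. Each decision uses a fresh uniform variable.
\item Neuron $j$ of $X'$ also has \emph{new} spikes, at rate $(f(X'^j_{s-})-f(X^j_{s-}))_+$ and with weights of law $\nu$. They come from fresh Poisson measures.
\end{itemize}
The forced spike also counts as new. Lost and new spikes are called \emph{unmatched}. After $\tau$, the spikes of neuron $j$ of $X'$ have intensity $f(X'^j_{s-})\,\Rd s\,\nu(\Rd u)$. So $X'$ then follows the dynamics \eqref{eq:finite}.

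Let $X''$ be built from $X$ in the same way, with independent auxiliary variables. Given $\cG$, the two constructions are i.i.d. Primes and double primes denote quantities computed from $X'$ and $X''$. Unless we condition on $\cG$, we use the filtration in which both forced spikes are known at time $0$ and all other variables are revealed as they are used.

Put $d'_j(s)=\sd(X'^j_s,X^j_s)$ and $R'_s=\sum_jd'_j(s)$. Define
\[
\Sigma_s=\#\{\text{unmatched spikes up to }s\}+\sum_{\substack{\text{shared spikes }(v,j)\\ v\le s}}d'_j(v-)+\int_0^sR'_v\,\Rd v,
\]
and $\Sigma=\Sigma_t$. For every bounded Lipschitz $\psi$,
\begin{equation}\label{eq:Sigma}
|(J'-J)[\psi]|+N|(\Xi'-\Xi)[\psi]|\le C\|\psi\|_{BL}\,\Sigma .
\end{equation}

\begin{lemma}\label{lem:cascade}
\begin{enumerate}[(a)]
\item $\bE\Sigma^2\le C$ and $\sup_s\bE[(R'_s)^2]\le C$.
\item $\sup_s\bE\sum_jd'_j(s)d''_j(s)\le C/N$.
\item There is $\Omega_0\in\cG$ with $\bP(\Omega_0^c)\le C/N$, on which $\bE[\Sigma^3\mid\cG]\le C$.
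\end{enumerate}
\end{lemma}

\begin{proof}
We use the following rules. Between spikes, $d'_j$ grows at rate at most $Cd'_j$. A shared spike of $j$ multiplies $d'_j$ by at most $L$ and leaves the other $d'_i$ unchanged. An unmatched spike of $j$ with weight $u$ adds at most $1$ to $d'_j$, and at most $|u|/N$ to each other $d'_i$. As $f$ is bounded below, a spike of $j$ is lost with probability at most $Cd'_j$. After $\tau$, new spikes of $j$ occur at rate at most $Cd'_j$.

(a) Let $T_s=R'_s+\Sigma_s$. Then $T_\tau\le2+|U|$, and $T_s\ge1$ for $s\ge\tau$. The process $T$ has drift at most $CR'$. A shared spike of $j$ increases it by at most $Ld'_j$. Unmatched spikes occur at total rate at most $CR'$ and increase it by at most $2+|u|$. So after $\tau$ the compensator of $T^2$ grows at rate at most $CT^2$. Gr\"onwall's lemma gives (a).

(b) Let $P_s=\sum_jd'_j(s)d''_j(s)$. It vanishes until the later of the two forced spikes. If this is the one of $X'$, then $P_\tau\le d''_\iota(\tau)+|U|R''_\tau/N$. This bound has mean at most $C/N$ by (a), because $(\iota,\tau,U)$ is independent of $(X,X'')$. The other case is symmetric. Afterwards $P$ has drift at most $CP$, and it has two kinds of jumps.

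A new spike of $j$ in $X'$ increases $P$ by at most $d''_j+|u|R''/N$. These spikes contribute at most $C(P+R'R''/N)$ per unit time. The same holds for $X''$.

At a spike of $j$ in $X$, let $\chi'$ and $\chi''$ indicate that it is lost by $X'$ and by $X''$. Given the past and the weight $u$, they are independent, with means at most $Cd'_j$ and $Cd''_j$. The increase of $P$ is at most
\[
(Ld'_j+\chi')(Ld''_j+\chi'')+\frac{|u|}N(\chi'R''+\chi''R')+\frac{u^2}N\chi'\chi''.
\]
Summing over $j$, these spikes also contribute at most $C(P+R'R''/N)$ per unit time. By (a), $\bE[R'_sR''_s]\le C$. Hence $\bE P_s\le C/N+C\int_0^s\bE P_v\,\Rd v$, and (b) follows.

(c) Let $k_j$ be the number of spikes of $j$ in $X$. Let $\omega_j=1+\sum(1+|u|)$, where the sum runs over these spikes. Put
\[
Q=\frac1N\sum_jL^{2k_j}\omega_j^3\ge1 .
\]
This variable is $\cG$-measurable. It is at most the average of the i.i.d.\ variables $L^{2n_j(t)}(1+\int(1+|u|)\,\Rd\pi^j)^3$, which are square integrable by Assumption~\ref{a5}. By Chebyshev's inequality, $\Omega_0=\{Q\le C_0\}$ satisfies $\bP(\Omega_0^c)\le C/N$ for a suitable $C_0$.

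Call a neuron \emph{affected} from its first unmatched spike on. For $s\ge\tau$, let
\[
Z_s=\sum_{j\text{ affected at time }s}\omega_j+\sum_{\text{new spikes up to }s}(1+|u|)\ \ge1 .
\]
Then $Z_s$ dominates the sum of $1+|u|$ over all unmatched spikes up to $s$. The rules above give
\begin{equation}\label{eq:unaff}
d'_j(s)\le CL^{k_j}Z_s/N\qquad\text{if $j$ is not affected at time $s$.}
\end{equation}
An affected neuron contributes at most $k_j+t\le C\omega_j$ to the last two terms of $\Sigma$. Since $1+k_j\le L^{k_j}$, we obtain $\Sigma\le CQZ_t$.

Now condition on $\cG$ and $(\iota,\tau,U)$, so that the spikes of $X$ are deterministic. After $\tau$, the process $Z$ jumps in three ways.
\begin{itemize}
\item At a spike of an unaffected $j$ in $X$, it jumps by $\omega_j$ with probability at most $CL^{k_j}Z/N$, by \eqref{eq:unaff}.
\item At a new spike of an unaffected $j$, it jumps by $\omega_j+1+|u|$. The rate is at most $CL^{k_j}Z/N$.
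\item At a new spike of an affected neuron, it jumps by $1+|u|$. The total rate is at most $B_0Z$.
\end{itemize}
For $Z,y\ge1$ we have $(Z+y)^3-Z^3\le7Z^2y^3$. The conditional third moment $p(s)$ of $Z_s$ is finite, since the total rate of new spikes is at most $NB_0$. It therefore satisfies $p(s)\le Z_\tau^3+C\int_{(\tau,s]}p(v-)\,\alpha(\Rd v)$, where
\[
\alpha(\Rd v)=Q\,\Rd v+\frac1N\sum_{\text{spikes }(s,j)\text{ of }X}L^{k_j}\omega_j^3\,\delta_s(\Rd v).
\]
The mass of $\alpha$ is at most $(t+1)Q$. Gr\"onwall's lemma for measures gives $p(t)\le Z_\tau^3e^{CQ}$. Finally $Z_\tau=\omega_\iota+1+|U|$, so $\bE[Z_\tau^3\mid\cG]\le CQ$. Thus $\bE[\Sigma^3\mid\cG]\le CQ^4e^{CQ}$, which is bounded on $\Omega_0$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:BE}}

We check the conditions of Lemma~\ref{lem:stein} for
\[
V=I^{-1/2}\Delta,\qquad G=t\sqrt N\,I^{-1/2}\dot f(X^\iota_{\tau-}),\qquad D=D_0\mathbf 1_{\Omega_0},\quad D_0=V'-V .
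\]

\emph{Condition (S1).} For a Poisson measure $\pi$ with intensity $\lambda$, Mecke's formula \cite[Theorem 4.1]{LP} reads $\bE\int H(x,\pi)\,\pi(\Rd x)=\int\bE H(x,\pi+\delta_x)\,\lambda(\Rd x)$. Adding to $\pi^j$ an atom $(s,z,u)$ with $z\le f(X^j_{s-})$ leaves the past unchanged and forces a spike. The resulting network has the law of $X'$ given $(\iota,\tau,U)=(j,s,u)$. Hence, for bounded $\psi$ and any bounded functional $\Psi$ of the observation,
\begin{equation}\label{eq:mecke}
\bE\big[J[\psi]\,\Psi\big]=Nt\,\bE\big[(\psi f)(X^\iota_{\tau-})\,\Psi'\big].
\end{equation}
Also $N\,\Xi[\psi f]=Nt\,\bE[(\psi f)(X^\iota_{\tau-})\mid\cG]$. Take $\psi=g$ and $\Psi=F(W)$, and subtract. This is the identity in (S1). The bounds $|G|\le C/\delta$ and $\|V\|_2\le C$ are clear.

\emph{Condition (S2).} By \eqref{eq:Sigma}, $|D_0|\le C\delta\Sigma$. So (S2) follows from Lemma~\ref{lem:cascade}(c). We also record that
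\begin{equation}\label{eq:D0}
\bE|D-D_0|\le C\delta\,\|\Sigma\|_2\,\bP(\Omega_0^c)^{1/2}\le C\delta^2 .
\end{equation}

\emph{Condition (S3).} By \eqref{eq:D0} we may replace $D$ by $D_0$. Write
\[
\wtd J'[g]-\wtd J[g]=g(X^\iota_{\tau-})+M'_t .
\]
Here $M'_s$ is the difference between the compensated sums of $g$ over the spikes of $X'$ and of $X$ in $(\tau,s]$. It is a square integrable martingale that vanishes up to $\tau$. So $\mathcal M'_s=t\,\dot f(X^\iota_{\tau-})(M'_s)\eT$ is a martingale too, and
\[
\bE[GD_0\eT\mid\cG]=I^{-1/2}\big(I^N+\bE[\mathcal M'_t\mid\cG]\big)I^{-1/2}.
\]
By Proposition~\ref{prop:conc}(b), $\|I^N-I\|_4\le C\delta$. For each matrix entry, conditional independence gives
\[
\bE\big[\bE[\mathcal M'_t\mid\cG]^2\big]=\bE[\mathcal M'_t\mathcal M''_t]=\bE\big[[\mathcal M',\mathcal M'']_t\big].
\]
The two martingales have finite variation, and they jump together only at spikes of $X$. At a spike of $j$, their jumps are bounded by $C(d'_j+\chi')$ and $C(d''_j+\chi'')$, in the notation of the last proof. The display is thus at most $C\int_0^t\bE\sum_jd'_j(s)d''_j(s)\,\Rd s\le C\delta^2$, by Lemma~\ref{lem:cascade}(b). This proves (S3).

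\emph{Condition (S4).} Assumption~\ref{a5} implies $(T_{10})$, so $\|W\|_{10}\le C$ by \eqref{eq:UI}. The variable $J[1]/N$ is bounded in every $L^p$. Formula \eqref{eq:mecke} with $\psi=1$ and $\Psi=|W|^5$ then gives $\|W'\|_5\le C$. Put
\[
\eps=|I^N-I|+N^{-1}|\wtd J[\dot g]|+\big(1+J[1]/N\big)\big(|\hat\theta-\theta|+|\hat\theta'-\theta|\big).
\]
By \eqref{eq:bdg} and H\"older's inequality, $\|\eps\|_4\le C\delta$. For a small constant $\eps_0$, the event $\mathcal E=\{\eps\le\eps_0\}$ thus satisfies $\bP(\mathcal E^c)\le C\delta^4$.

We first work on $\mathcal E$. The ball with centre $\theta$ and radius $|\hat\theta-\theta|+|\hat\theta'-\theta|$ lies in $\mathring\Theta$, so $\dot\ell(\hat\theta)=\dot\ell'(\hat\theta')=0$. We have $\ddot\ell(\theta)=\wtd J[\dot g]-NI^N$. By Assumption~\ref{a5}, $|N^{-1}\ddot\ell+I|\le C\eps$ on the ball. Expanding $\dot\ell$ between $\theta$ and $\hat\theta$ gives
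\begin{equation}\label{eq:lin1}
|W-V|\le C\eps|W| .
\end{equation}
By \eqref{eq:Sigma} and Assumption~\ref{a5}, the function $\dot\ell'-\dot\ell$ is bounded by $C\Sigma$ and is $C\Sigma$-Lipschitz on the ball. Therefore
\[
N(I+O(\eps))(\hat\theta'-\hat\theta)=\dot\ell(\hat\theta)-\dot\ell(\hat\theta')=(\dot\ell'-\dot\ell)(\hat\theta')=\sqrt N(\Delta'-\Delta)+O(\eps\Sigma).
\]
For small $\eps_0$ we can invert the matrix on the left. This gives $|\hat\theta'-\hat\theta|\le C\delta^2\Sigma$ and
\begin{equation}\label{eq:lin2}
|W'-W-D_0|\le C\delta\,\eps\,\Sigma .
\end{equation}
By the Cauchy--Schwarz inequality, the right sides of \eqref{eq:lin1} and \eqref{eq:lin2} have means $O(\delta)$ and $O(\delta^2)$.

For the event $\mathcal E^c$, recall that $W$, $W'$, $V$ and $D_0$ are bounded in $L^2$. So $\mathcal E^c$ contributes at most $C\,\bP(\mathcal E^c)^{1/2}\le C\delta^2$ to both expectations. With \eqref{eq:D0} this proves (S4), and the first claim of the theorem follows.

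\emph{Estimated information.} Conditions (S1)--(S3) hold for $\hat W=\hat I^{1/2}I^{-1/2}W$, with the same $V$, $G$ and $D$. The matrices $\hat I$ and $\hat I'$ are bounded. On $\mathcal E$ we have $|\hat I-I|\le C\eps$, and \eqref{eq:Sigma} gives
\[
|\hat I'-\hat I|\le C\Sigma/N+C|\hat\theta'-\hat\theta|\le C\delta^2\Sigma .
\]
For $A$ positive definite and $B$ positive semidefinite, $|A^{1/2}-B^{1/2}|\le\lambda_{\min}(A)^{-1/2}|A-B|$. Hence, on $\mathcal E$, $|\hat W-W|\le C\eps|W|$ and
\[
|(\hat W'-\hat W)-(W'-W)|\le C\eps|W'-W|+C\delta^2\Sigma|W'|\le C\delta\,\eps\,\Sigma .
\]
So \eqref{eq:lin1} and \eqref{eq:lin2} hold for $\hat W$, and (S4) follows as before. \qed

\appendix

\section{Proof of the normal approximation lemma}\label{app}

We prove Lemma~\ref{lem:stein}. Constants depend only on $\varkappa$ and $d$. As in G\"otze's approach \cite{Go91}, we smooth at a scale proportional to $\delta$ and close a recursive inequality. Here the recursion concerns Lipschitz convex functions.

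For a function $F$ and a Borel vector field denoted by $\nabla F$, put
\[
B_F(x,y)=F(x+y)-F(x)-\nabla F(x)\cdot y .
\]
Suppose that $|F|$, $|\nabla F|$ and $\|F\|_{Lip}$ are at most $a$. In (S1), replace $V$ by $W$ and $W'$ by $W+D$, using (S4). Then use (S3). This gives
\begin{equation}\label{eq:ibp}
\big|\bE[WF(W)-\nabla F(W)]\big|\le Ca\delta+C\delta^{-1}\,\bE|B_F(W,D)| .
\end{equation}

\subsection{Convex functions}

Let $\mathcal C$ be the set of convex $1$-Lipschitz functions on $\bR^d$. For $\phi\in\mathcal C$, let $\nabla\phi$ be any Borel selection of subgradients, so that $B_\phi\ge0$. We claim that
\begin{equation}\label{eq:key}
\bE B_\phi(W,D)\le C\delta^2,\qquad\phi\in\mathcal C .
\end{equation}
Put $\phi_r(x)=\bE\phi(x+r\xi)$, which again belongs to $\mathcal C$. Let $\sL$ be the Laplacian. For $|y|\le r$,
\begin{equation}\label{eq:BL}
B_\phi(x,y)\le C\,\bE B_\phi(x,r\xi)\le Cr\,\bE[\xi\cdot\nabla\phi(x+r\xi)]=Cr^2\,\sL\phi_r(x).
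\end{equation}
Indeed, $B_\phi(x,\cdot)$ is convex and nonnegative, so its value at $y$ is at most its average over $B(y,r)$. This gives the first inequality. The second is convexity of $\phi$, and the equality is Gaussian integration by parts.

Let $\epsilon\ge\delta$ be chosen later; until then constants do not depend on it. Put
\[
\Lambda=\sup_{\phi\in\mathcal C}\bE\,\sL\phi_\epsilon(W)\le\sqrt d/\epsilon .
\]
For $r\ge\epsilon$, the semigroup property gives $\bE\,\sL\phi_r(W)\le\Lambda$. Apply \eqref{eq:BL} on the events $\{|D|\le\epsilon\}$ and $\{2^{k-1}\epsilon<|D|\le2^k\epsilon\}$, $k\ge1$. By (S2), the latter have conditional probability at most $C\delta^3(2^k\epsilon)^{-3}$ given $\cG$. Therefore
\begin{equation}\label{eq:split}
\begin{split}
\bE\big[B_\phi(W,D)\idc{|D|\le\epsilon}\big]&\le C\Lambda\epsilon^2,\\
\bE\big[B_\phi(W,D)\idc{|D|>\epsilon}\big]&\le C\Lambda\sum_{k\ge1}\frac{\delta^3}{2^k\epsilon}\le C\Lambda\delta^2 .
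\end{split}
\end{equation}
The distribution $\sL\phi$ is a nonnegative measure. Comparing Gaussian kernels gives $\sup_{|v|\le\epsilon}\sL\phi_{2\epsilon}(x+v)\le C\,\sL\phi_{3\epsilon}(x)$. The Hessian of a convex function is bounded by its trace. So $B_{\phi_{2\epsilon}}(x,y)\le C|y|^2\,\sL\phi_{3\epsilon}(x)$ for $|y|\le\epsilon$. With (S2) and the second line of \eqref{eq:split}, we get
\begin{equation}\label{eq:smooth}
\bE B_{\phi_{2\epsilon}}(W,D)\le C\Lambda\delta^2 .
\end{equation}
Now take $F=\partial_i\phi_\epsilon$, for which we can take $a=C(1+1/\epsilon)$. Since $B_\phi\ge0$, another comparison of kernels gives
\[
|B_F(x,y)|=\epsilon^{-1}\big|\bE[\xi_iB_\phi(x+\epsilon\xi,y)]\big|\le C\epsilon^{-1}B_{\phi_{2\epsilon}}(x,y).
\]
Take the $i$-th coordinate of \eqref{eq:ibp} and sum over $i$. By \eqref{eq:smooth} and $\bE|W|\le C$, we obtain $\Lambda\le C+C_1\Lambda\delta/\epsilon$. The choice $\epsilon=(1\vee2C_1)\delta$ gives $\Lambda\le C$. Then \eqref{eq:split} proves \eqref{eq:key}.

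\subsection{Epigraphs}

Let $\phi$ be convex, $\sqrt d$-Lipschitz and independent of the coordinate $x_1$. Let $\Phi$ be the standard normal distribution function, and put $h=\Phi\circ\phi$. We show that
\begin{equation}\label{eq:epi}
\big|\bP(W_1<\phi(W))-\bE h(W)\big|\le C\delta,\qquad|\bE h(W)-\bE h(\xi)|\le C\delta .
\end{equation}

For the first bound, we use the classical solution of Stein's equation,
\[
S(z,v)=\Phi(v\wedge z)\big(1-\Phi(v\vee z)\big)/\Phi'(v).
\]
It satisfies $\partial_vS-vS=\idc{v<z}-\Phi(z)$, with the right derivative at $v=z$. It is well known that $S$ and $\partial_vS$ are bounded. For $v<z$, the derivative $\partial_zS=-\Phi'(z)\Phi(v)/\Phi'(v)$ is bounded too, and
\[
\partial^2_{vv}S=S+v\,\partial_vS,\qquad\partial^2_{zv}S=v\,\partial_zS-\Phi'(z),\qquad\partial^2_{zz}S=-z\,\partial_zS .
\]
These are $O(1+|v|)$; for the last one, use that $z\Phi'(z)$ decreases on $[1,\infty)$. The symmetry $S(z,v)=S(-z,-v)$ covers $v>z$.

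Crossing the diagonal from $v<z$ to $v>z$, the pair $(\partial_zS,\partial_vS)$ jumps by $(1,-1)$. So $S_0=S+(v-z)_+$ is $C^1$, with bounded gradient and second derivatives $O(1+|v|)$. Consider the bounded Lipschitz function
\[
F(x)=S(\phi(x),x_1)=S_0(\phi(x),x_1)-\check\phi(x)+\phi(x),\qquad\check\phi(x)=x_1\vee\phi(x).
\]
The function $\check\phi$ is convex. We select the first basis vector as its subgradient on $\{x_1\ge\phi(x)\}$, and $\nabla\phi$ elsewhere. Define $\nabla F$ by the chain rule. Then
\begin{gather*}
\partial_1F(x)-x_1F(x)=\idc{x_1<\phi(x)}-h(x),\\
|B_F(x,y)|\le CB_\phi(x,y)+B_{\check\phi}(x,y)+C(1+|x|+|y|)|y|^2 .
\end{gather*}
The first bound in \eqref{eq:epi} follows from \eqref{eq:ibp}, \eqref{eq:key} and (S2).

For the second bound, let $\alpha\in(0,\pi/2)$ and $F_i(x)=\bE[\xi_i\,h(x\cos\alpha+\xi\sin\alpha)]$. Gaussian integration by parts gives
\[
\frac{\Rd}{\Rd\alpha}\bE h(W\cos\alpha+\xi\sin\alpha)=\sum_i\bE[\partial_iF_i(W)-W_iF_i(W)].
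\]
The $F_i$ are bounded and Lipschitz, uniformly in $\alpha$. Since $|B_h(x,y)|\le B_\phi(x,y)+C|y|^2$,
\[
|B_{F_i}(x,y)|\le\bE\big[|\xi|\,B_\phi(x\cos\alpha+\xi\sin\alpha,\,y\cos\alpha)\big]+C|y|^2 .
\]
For each fixed $\xi$, apply \eqref{eq:key} to the convex function $x\mapsto\phi(x\cos\alpha+\xi\sin\alpha)/\sqrt d$. By \eqref{eq:ibp}, the derivative in $\alpha$ is $O(\delta)$. Integrating it completes the proof of \eqref{eq:epi}.

As $\bE h(\xi)=\bP(\xi_1<\phi(\xi))$, the conclusion of the lemma holds for the set $\{x_1\ge\phi(x)\}$. The hypotheses are invariant under rotations. So it holds for the closed epigraph of any convex $\sqrt d$-Lipschitz function, in any direction.

\subsection{General convex sets}

For a convex set $A$ and a vector $v$, the sets $A+\bR_+v$ and $A-\bR_+v$ have intersection $A$ and union $A+\bR v$. Hence
\[
\mathbf 1_A=\mathbf 1_{A+\bR_+v}+\mathbf 1_{A-\bR_+v}-\mathbf 1_{A+\bR v}.
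\]
This is an instance of the classical valuation property of Minkowski addition. Let $A$ be compact, convex and non-empty, and apply the identity along each coordinate axis in turn. This writes $\mathbf 1_A$ as a signed sum of $3^d$ indicators of closed convex sets $E$, each stable under addition of an orthant.

After changes of sign, assume that $E+\bR^d_+=E$. Let $v=(1,\dots,1)/\sqrt d$, and for $x\perp v$ put $\phi(x)=\inf\{a:x+av\in E\}<\infty$. Every $y$ satisfies $y+\sqrt d\,|y|v\in\bR^d_+$. So $\phi(x+y)\le\phi(x)+\sqrt d\,|y|$ for $y\perp v$. Either $\phi\equiv-\infty$ and $E=\bR^d$, or $E$ is the closed epigraph of a convex $\sqrt d$-Lipschitz function. This proves the lemma for compact convex sets.

Finally, a convex Borel set lies between its interior and its closure. Both are increasing unions of compact convex sets, and they have the same Gaussian measure. The lemma follows. \qed

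\end{document}
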